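\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\F}{\mathsf F}
\newcommand{\col}{\mathrm{col}}
\newcommand{\HT}{\mathsf{HT}}
\newcommand{\Nys}{\mathsf{Nys}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\wh}{\widehat}

\title{\textbf{Near-Optimal Personalization: Global Recovery of Low Rank Plus Sparse User Parameters}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the low rank plus sparse (LRS) model of personalization, each of $t$ users has a regression vector in $\R^d$. It is the sum of a vector from a shared $r$-dimensional subspace and a $k$-sparse vector, and it is observed through $m$ Gaussian samples. Pal et al.\ showed that alternating minimization, started near the truth, learns this model from $mt=\widetilde\Omega(kdr^4)$ samples. We give a polynomial-time algorithm that needs no initial guess. At constant incoherence it succeeds when $m=\widetilde\Omega(k+r)$ and $mt=\widetilde\Omega(dr)$, and both conditions are necessary up to logarithms. The guarantee does not depend on the condition number or on the size of the sparse entries. It holds up to the sparsity at which the model stops being identifiable, within a constant factor. Without noise, recovery is exact. With noise, and under a lower bound on the signal, the errors for the user parameters, the sparse part and the subspace are minimax optimal up to logarithms. The subspace rate contains a term caused by the sparse part, and we give conditions under which no estimator can avoid it.
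\end{abstract}

\section{Introduction}

A personalized predictor has to be fitted from the few examples that one user provides, so it must borrow strength from other users. \citet{pal} proposed to do this by writing the parameter of user $i$ as
\[
\theta^{(i)}=Uw^{(i)}+b^{(i)} .
\]
Here $U\in\R^{d\times r}$ is common to all $t$ users, $w^{(i)}\in\R^r$, and $b^{(i)}$ has $k$ nonzero entries. This is the LRS model. It has about $dr+t(r+k)$ degrees of freedom, so one hopes to learn it from about $k+r+dr/t$ samples per user.

The main theorem of \citet{pal} treats linear regression with Gaussian covariates, and it falls short of this count in several ways. It asks for $kdr^4$ samples in total. It is local: the algorithm must be given an incoherent approximation of $U$, and the accompanying initialization argument covers only rank one with small sparse entries. Its conditions worsen with the condition number $\kappa$ of the task diversity matrix. Its error bounds also carry extra powers of $r$. The authors leave tighter sample bounds as an open problem. We resolve that problem and remove the other three restrictions. Informally, our main result (Theorem~\ref{thm:main}) is the following.

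\begin{thm*}[Informal]
Let the low rank part be $\mu$-incoherent, and let at most a $c/(\mu r)$ fraction of each row and column of the sparse part be nonzero. Put $D=k+\mu r+\mu rd/t$. Given $m=\widetilde\Omega(D)$ samples per user and no initialization, a polynomial-time algorithm estimates the parameter of every user with squared error $\widetilde O(\sigma^2D/m)$, where $\sigma^2$ is the noise variance. The same bound holds for a new user. If $\sigma=0$, both components are recovered exactly.
\end{thm*}

Table~\ref{tab} compares the two theorems. The lower bounds are in Theorem~\ref{thm:lower}.

\begin{table}[h]
\centering\small
\begin{tabular}{lcc}
\toprule
 & \citet[Theorem 1]{pal} & Theorem~\ref{thm:main}\\
\midrule
Initialization & close to $U$ and incoherent & none\\
Samples per user ($\sigma=0$) & $k+r^2$ & $k+r$\\
Total samples ($\sigma=0$) & $kdr^4$ & $dr$\\
Nonzeros per row, $\zeta$ & $t/r^2$ & $t/r$\\
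Conditions depend on $\kappa$ & yes & no\\[2pt]
Squared subspace error$/\sigma^2$ & $\frac{r^3d}{mt}+\frac{r^3+k}{m}$ & $\frac{r^2(d+k\zeta)}{mt}$\\[4pt]
Squared $\ell_\infty$ error of $b^{(i)}$ $/\sigma^2$ & $\frac{r^3d}{kmt}+\frac{r^3}{km}+\frac1m$ & $\frac1m$\\[4pt]
Excess risk on a new task$/\sigma^2$ & $\frac{r^3d}{mt}+\frac{r^3+k}{m}$ & $\frac{rd}{mt}+\frac{r+k}{m}$\\
\bottomrule
\end{tabular}
\caption{Logarithms are omitted, and $\mu$, $\kappa$ and the task diversity $\lambda_r^\star$ are of order one. The subspace error is in Frobenius norm. In both columns the last three rows require a signal-to-noise condition; see Remark~\ref{rmk:compare}.}
\label{tab}
\end{table}

\subsection{Other Related Work}

\noindent\textbf{Comparison with low rank plus sparse recovery.}
As far as we know, the theorem of \citet{pal} is the best existing guarantee for this problem. \citet{babu} study the same measurement model and evaluate their algorithm by simulation. \citet{tanner} obtain near-optimal counts when every measurement involves the whole matrix. They rely on restricted isometry, which fails here because a measurement sees only one column. For a fully observed matrix the problem is robust PCA \citep{cspw,clmw}, where the tolerance $1/(\mu r)$ is known \citep{hsu,netrapalli}. We keep that tolerance with $m\ll d$ measurements per column.

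\medskip\noindent\textbf{Comparison with representation learning.}
Without the sparse part, the guarantees of \citet{thek} and \citet{nayer} need at least order $dr^2$ samples and depend on $\kappa$. \citet{niu} and \citet{cck} give sharp rates for the shared subspace; the latter remove the dependence on $\kappa$, and match the lower bound for linear regression when $m\gtrsim d$. \citet{ding} obtain a near-optimal error with a first-order method, under an isometry condition that forces $m\ge d$. None of these works allows a sparse component in every task.

\medskip\noindent\textbf{Origins of the techniques.}
Our convex program combines the robust PCA penalty with the unsquared loss of \citet{liu}. It is analyzed with the comparison inequality of \citet{gordon} and the distance from a Gaussian to a subdifferential, as in \citet{crpw}; see \citet{akh} for comparison with several independent blocks. The dual certificate adapts \citet{cspw} and \citet{hsu}. Our rejection step is in the spirit of the rejection kernels of \citet{bbh}, and of the reduction from regression to mean estimation of \citet{dkpp}. Alternating a truncated SVD with decreasing hard thresholds is due to \citet{netrapalli}. We also use leave-one-out analysis \citep{abbe,zz} and the generalized Nystr\"om approximation \citep{naka}. The last lower bound uses moment matching \citep{cailow}, which \citet{kotekal} apply to a scalar mean with sparse shifts.

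\section{Linear LRS with Gaussian Data}

\subsection{Problem Statement and Algorithm CTN-LRS}

\noindent\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\|\cdot\|_1,\|\cdot\|_\infty$ for entrywise norms. The largest row norm is $\|\cdot\|_{2,\infty}$ and the largest column norm is $\|\cdot\|_\col$. The $j$th singular value is $\sigma_j(\cdot)$. For $U$ with orthonormal columns, $P_U=UU^\T$. The map $\HT(\cdot,h)$ sets to zero all entries of magnitude at most $h$. A standard Gaussian matrix has independent $\cN(0,1)$ entries.

For each task $i\in[t]$ we observe $X^{(i)}\in\R^{m\times d}$ and
\begin{equation}\label{eq:model}
y^{(i)}=X^{(i)}\theta^{(i)}+z^{(i)} .
\end{equation}
The $X^{(i)}$ are standard Gaussian, $z^{(i)}\sim\cN(0,\sigma^2I_m)$, and all of these are independent. The fixed unknown matrix with columns $\theta^{(i)}$ is
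\[
\Theta=L+B\in\R^{d\times t},\qquad L=UW^\T=U\Sigma V^\T .
\]
The last expression is the compact SVD of $L$, which has rank $r$. Let $s=\sigma_r(L)$.

The algorithm is given $r$, $\sigma$, a failure probability $\delta\in(0,1/2)$, and the bounds $k,\zeta,\mu$ of Assumptions A1 and A2 below. Put
\[
\ell=\log\frac{mdt}{\delta},\quad \alpha=\sqrt{\frac{\mu r}{d}},\quad \beta=\sqrt{\frac{\mu r}{t}},\quad
\rho=1+\alpha\beta\sqrt{d+t},\quad D=k+\mu r+\frac{\mu rd}{t}.
\]
CTN-LRS has three stages: a convex program, spectral truncation, and a Nystr\"om correction. The first stage solves
\begin{equation}\label{eq:convex}
\min_{L',B'\in\R^{d\times t}}\ \sum_{i\in[t]}\big\|y^{(i)}-X^{(i)}(L'+B')e_i\big\|+\lambda_0\|L'\|_*+\gamma_0\|B'\|_1 ,
\end{equation}
where $N_0=\sqrt d+\sqrt t+3\sqrt\ell$, $\gamma_0=24\sqrt\ell+32\alpha\beta N_0$ and $\lambda_0=4N_0+8\gamma_0\sqrt{k\zeta}$. The other stages use
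\[
\gamma=10^6\rho\sqrt\ell,\quad \lambda=100\big(\sqrt{(d+t)\ell}+\gamma\sqrt{k\zeta}\big),\quad
K=\lceil\log_2(mt)\rceil,\quad n=\Big\lfloor\frac{m}{16(K+2)}\Big\rfloor .
\]
We have not tried to optimize constants. Given $U_1\in\R^{d\times r}$ and $V_1\in\R^{t\times r}$, define
\[
\Nys(M)=MV_1(U_1^\T MV_1)^{-1}U_1^\T M .
\]

\begin{algorithm}[t]
\caption{CTN-LRS}\label{alg:main}
\begin{algorithmic}[1]\small
\STATE \textbf{Stage 1.} Solve \eqref{eq:convex} on $\lfloor m/2\rfloor$ samples per task, obtaining $(\wh L,\wh B)$. If $\sigma=0$, go to the last line.
\STATE $\wh\Theta\gets\wh L+\wh B$, then $\wh B\gets\HT(\wh B,\sigma t\sqrt m)$.
\STATE \textbf{Stage 2.} Let $\nu_j=2^{K+1-j}\sigma$ and $\tau_j=4\nu_j\sqrt{\ell/n}$.
\FOR{$j=0,\dots,K$}
\STATE $Y\gets\textsc{GaussianView}(\wh\Theta,\nu_j)$ and $M\gets Y-\wh B$.
\STATE $\wh L\gets U_1\Sigma_1V_1^\T$, the part of the SVD of $M$ with singular values above $\lambda\tau_j$.
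\STATE $\wh B\gets\HT(Y-\wh L,\gamma\tau_j/4)$ and $\wh\Theta\gets\wh L+\wh B$.
\ENDFOR
\IF{$\sigma_r(M)\ge5(\lambda+r\sqrt\ell)\tau_K$}
\STATE \textbf{Stage 3.} Freeze $U_1,V_1$. Set $Y\gets\textsc{GaussianView}(\wh\Theta,\nu_K)$ and $h\gets\gamma$.
\WHILE{$h\ge10^4\sqrt\ell$}
\STATE $\wh B\gets\HT\big(Y-\Nys(Y-\wh B),\,h\tau_K/4\big)$, then $h\gets h/2$.
\ENDWHILE
\STATE $\wh L\gets\Nys(Y-\wh B)$.
\ENDIF
\STATE Return $\wh L$, $\wh B$, $\wh\Theta=\wh L+\wh B$, and an orthonormal basis $\wh U$ of the column space of $\wh L$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\textsc{GaussianView}$(\wh\Theta,\nu)$}\label{alg:view}
\begin{algorithmic}[1]\small
\STATE $T\gets4\nu\sqrt\ell$.
\FOR{$i=1,\dots,t$}
\STATE Take $8n$ unused samples $(x,y)$ of task $i$.
\STATE Accept each independently with probability $\min\{1,\exp((y-\langle x,\wh\Theta e_i\rangle)/T-1)\}$.
\STATE Let $\bar x$ be the mean of the first $n$ accepted covariates (abort if there are fewer). Set $Ye_i\gets\wh\Theta e_i+T\bar x$.
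\ENDFOR
\STATE Return $Y$.
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Technical Challenges:}
The first difficulty is to get started when neither $\|L\|$ nor $\|B\|_\infty$ is bounded. We apply Gordon's inequality one task at a time. This reduces the analysis of \eqref{eq:convex} to finding a common subgradient of the two penalties that is close to a Gaussian matrix \emph{in every column}. The resulting sample size is a sum of a sparse term and a low rank term, rather than a product.

Stage 1 controls only the average error over tasks. To control every task and every entry, we tilt fresh samples by the exponential of their residual. This turns them into an observation of $\Theta$ in independent Gaussian noise, whose level falls as the estimate improves. Stage 2 denoises that observation. Its analysis needs no spectral gap, which is why $\kappa$ never appears.

The entrywise bound for spectral truncation loses the factor $\rho$. Stage 3 removes it: the error of $\Nys$ is a linear term in the noise plus an explicit, small quadratic term.

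\subsection{Theoretical Guarantees and Analysis}

\begin{assumption}[A1]
Each column of $B$ has at most $k$ nonzero entries and each row has at most $\zeta$, where $k,\zeta$ are positive integers.
\end{assumption}
\begin{assumption}[A2]
$\|U\|_{2,\infty}\le\sqrt{\mu r/d}$ and $\|V\|_{2,\infty}\le\sqrt{\mu r/t}$.
\end{assumption}

The support, signs and magnitudes of $B$ are otherwise arbitrary, and so is $\Sigma$.

\begin{thm}\label{thm:main}
There are absolute constants $c_0,C>0$ such that the following holds. Consider the model \eqref{eq:model} under A1 and A2, with
\begin{equation}\label{eq:sparse}
k\le c_0\frac{d}{\mu r},\qquad \zeta\le c_0\frac{t}{\mu r},
\end{equation}
and suppose that
\[
m\ge C\ell^3D=C\ell^3\Big(k+\mu r+\frac{\mu rd}{t}\Big).
\]
Put $\eta=C\sigma\sqrt{\ell^3/m}$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:main} has the following properties.
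\begin{enumerate}
\item[(a)] $\operatorname{rank}\wh L\le r$, $\operatorname{supp}\wh B\subseteq\operatorname{supp}B$, and
\[
\|\wh\Theta-\Theta\|_\col\le\eta\sqrt D,\qquad \|\wh B-B\|_\infty\le\eta\rho .
\]
In particular $(\wh L,\wh B)=(L,B)$ when $\sigma=0$.
\item[(b)] If $s\ge\eta\sqrt{d+t+k\zeta+r^2}$, then $\wh U$ has $r$ columns and
\[
\|\wh\Theta-\Theta\|_\col\le\eta\sqrt{k+r+\frac{\mu rd}{t}},\qquad
\|\wh B-B\|_\infty\le\eta,\qquad
\|(I-P_U)\wh U\|\le\frac{\eta\sqrt{d+k\zeta}}{s}.
\]
Consequently $\|(I-P_U)\wh U\|_\F\le\eta\sqrt{r(d+k\zeta)}/s$.
\item[(c)] Fix in advance a new task $\theta=Lv+b$ with $\|v\|\le\beta$ and $b$ $k$-sparse. From $\wh U$ and $m$ samples of this task, the convex program \eqref{eq:new} returns a predictor with excess squared risk at most $\eta^2D$. Under the condition in (b), the excess risk is at most $\eta^2(k+r+\mu rd/t)$.
\end{enumerate}
\end{thm}

Parts (a) and (b) are proved in Appendix~\ref{app:main}, and part (c) in Appendix~\ref{app:new}. Every training task satisfies the condition in (c), with $v=P_Ve_i$. So does every $\theta=Uw+b$ with $\|w\|\le s\beta$, which is the condition used in the proof of \citet{pal}.

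\begin{rmk}[Comparison of hypotheses]\label{rmk:compare}
In the notation of \citet{pal}, $s^2=t\lambda_r^\star/r$ and $\kappa=\lambda_1^\star/\lambda_r^\star$. They assume $\|w^{(i)}\|^2\le\mu\lambda^\star_r$. This implies our bound on $V$, because $\|V^\T e_i\|\le\|w^{(i)}\|/s$. Their columns have exactly $k$ nonzeros, so $kt\le\zeta d$. Hence their condition $\zeta=O(t/(\mu r^2\sqrt\kappa))$, with a small constant, implies both parts of \eqref{eq:sparse}.

Up to logarithms, their sample conditions imply ours. They also imply the condition in (b), apart from its term $k\zeta$. When $s\lesssim\sigma\sqrt{k\zeta/m}$, however, their subspace bound is at least of order $\sqrt r$ and so gives no information.
\end{rmk}

\begin{rmk}[Runtime]
The algorithm solves one semidefinite program and then computes $O(\ell)$ SVDs and matrix products; we assume exact arithmetic. Stage 1 can be skipped if $\sigma>0$ and a bound $R\ge\|\Theta\|_\col+\|B\|_\infty$ is known. Start from $\wh\Theta=\wh B=0$, take $K=\lceil\log_2(2+R\sqrt m/\sigma)\rceil$, and replace $\ell$ by $\ell+K$. The base case in Appendix~\ref{app:main} then holds directly, and the rest of the proof is unchanged.
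\end{rmk}

\begin{rmk}[Noiseless data]
For exact recovery, the program \eqref{eq:convex} alone needs only $m\ge C(k\ell+\mu r+\mu rd/t)$, with no logarithm on the low rank terms. See Theorem~\ref{thm:convex} in Appendix~\ref{app:warm}.
\end{rmk}

\section{Limits of Linear LRS: Minimax Lower Bounds}

Condition \eqref{eq:sparse} is sharp up to the value of $c_0$. Let $\mu\ge2$ and $r\le\min(d,t)/2$. Take the columns of $U$ and $V$ to be constant on disjoint blocks, of sizes $\lceil d/(\mu r)\rceil$ and $\lceil t/(\mu r)\rceil$ respectively. Flipping the sign of one nonzero entry of $V$ preserves A2 and changes $L$ in $\lceil d/(\mu r)\rceil$ entries of one column. If $k$ is that large, $B$ can absorb the change, so $\Theta$ does not determine $(L,B)$. Flipping an entry of $U$ gives the same conclusion for $\zeta\ge\lceil t/(\mu r)\rceil$.

The next theorem covers the sample size and the errors. Let $\mathcal C(s)$ be the set of pairs $(L,B)$ that satisfy A1 and A2 and have $\sigma_r(L)\ge s$.

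\begin{thm}\label{thm:lower}
Let $\mu\ge27$ and $s>0$, and assume \eqref{eq:sparse}. There are absolute constants $c,C>0$ such that the following holds for every estimator.
\begin{enumerate}
\item[(i)] If $\sigma=0$ and $m<\max\{k,r,\mu rd/(20t)\}$, then for some member of $\mathcal C(s)$ the probability of recovering $\Theta$ exactly is zero.
\item[(ii)] If $\sigma>0$ and $s^2\ge C\sigma^2(d+t)/m$, then each of the events
\[
\|\wh\Theta-\Theta\|_\col\ge c\sigma\sqrt{\frac{k+r+\mu rd/t}{m}},\quad
\|\wh B-B\|_\infty\ge\frac{c\sigma}{\sqrt m},\quad
\|(I-P_U)\wh U\|_\F\ge\frac{c\sigma}{s}\sqrt{\frac{rd}{m}}
\]
has probability at least $1/10$ for some member of $\mathcal C(s)$.
\item[(iii)] If in addition $k\ge C\log(dt)$, $kt\le\zeta d$ and $s^2\ge C\sigma^2\zeta^2d/(mt)$, then the last event can be replaced by
\[
\|(I-P_U)\wh U\|_\F\ge\frac{c\sigma}{s\log(dt)}\sqrt{\frac{r(d+k\zeta)}{m}} .
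\]
\end{enumerate}
\end{thm}

In these ranges, the column, entrywise and Frobenius bounds of Theorem~\ref{thm:main}(b) are therefore optimal up to logarithms in all parameters, including $\mu$. The proof is in Appendix~\ref{app:lower}.

\section{Conclusion and Future Work}

At constant incoherence, the linear LRS model can be learned in polynomial time, with no initial guess, from nearly as few samples as it has parameters. The sparse part costs about $k$ samples per user, and it replaces $d$ by $d+k\zeta$ in the subspace error. It does not multiply the cost of learning the shared subspace. A natural next step is a differentially private version, which \citet{pal} provide for their algorithm and we do not.

\medskip\noindent\textbf{Limitations:}
Our sample condition contains $\mu r$ where the lower bound has $r$, and we do not know the optimal logarithmic factors. We have not shown that the factor $\rho$ in part (a) is needed; it is bounded when $\mu r\le\sqrt{\min(d,t)}$. The proofs rely on isotropic Gaussian covariates. The constants are large, and we report no experiments.

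\appendix

\section{Warm-Up: Recovery by One Convex Program}\label{app:warm}

\noindent\textbf{Conventions.} In the proofs, $C$ and $\lesssim$ refer to absolute constants. The constants $c_0$ and $C$ of Theorem~\ref{thm:main} are chosen last. We write ``w.h.p.'' for ``outside a union of $O(mdt\ell)$ events, each of probability at most $2e^{-4\ell}$''. Since $e^{-\ell}=\delta/(mdt)$ and $dt\ge c_0^{-2}$, all exceptional events together have probability at most $\delta$. The Gaussian bounds of Lemma~\ref{lem:gauss} are used without further comment.

Let $\Omega=\operatorname{supp}B$, and let $\cP_\Omega,\cP_{\Omega^c}$ be the coordinate projections. Put $\cP_\perp(A)=(I-P_U)A(I-P_V)$ and $\cP_\parallel(A)=A-\cP_\perp(A)$. Let $\cE(h)$ be the set of matrices supported on $\Omega$ with entries of magnitude at most $h$. Lemma~\ref{lem:sparse} lists the properties of $\cE(h)$ that we use. Condition \eqref{eq:sparse} gives
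\begin{equation}\label{eq:small}
k\alpha^2\le c_0,\qquad\zeta\beta^2\le c_0,\qquad\alpha\beta\sqrt{k\zeta}\le c_0 .
\end{equation}

\begin{thm}\label{thm:convex}
Assume A1, A2 and \eqref{eq:sparse}. Let $D_0=k\ell+\mu r+\mu rd/t$ and $m\ge CD_0$. Then w.h.p.\ every minimizer $(\wh L,\wh B)$ of \eqref{eq:convex} satisfies
\[
\frac1t\sum_i\|(\wh L+\wh B-\Theta)e_i\|\le C\sigma\sqrt{\frac{D_0}{m}},\qquad
\|\wh B-B\|_\infty\le\frac{C\sigma tD_0}{\sqrt m}.
\]
In particular, if $\sigma=0$ then $(L,B)$ is the unique minimizer.
\end{thm}

\begin{lemma}\label{lem:compare}
Let $\Delta(\vartheta)\in\R^{d\times t}$, with columns $\Delta_i$, and $\psi(\vartheta)\in\R$ be deterministic continuous functions on a Euclidean space. Let $\omega\ge\sqrt\ell$ and $m\ge C\omega^2$. Suppose that a standard Gaussian $G\in\R^{d\times t}$ satisfies w.h.p.
\[
\psi-\langle G,\Delta\rangle\ge-\omega\sum_i\|\Delta_i\|\quad\text{for all }\vartheta .
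\]
Then w.h.p., for all $\vartheta$,
\[
\sum_i\big(\|z^{(i)}-X^{(i)}\Delta_i\|-\|z^{(i)}\|\big)+\psi\ \ge\ \omega\sum_i\|\Delta_i\|-\frac{Ct\sigma\omega^2}{\sqrt m}.
\]
\end{lemma}

\begin{proof}
Let $g_i$ be the columns of $G$. Take independent $g_i'\sim\cN(0,I_m)$ and $\xi_i\sim\cN(0,1)$. W.h.p.\ each pair $(z,g')=(z^{(i)},g_i')$ satisfies $\|z\|\le2\sigma\sqrt m$, $\|g'\|\ge\sqrt m/2$ and $|\langle z,g'\rangle|\le3\sqrt\ell\|z\|$. Then for all $x>0$,
\[
\|z+xg'\|-\|z\|=\frac{2x\langle z,g'\rangle+x^2\|g'\|^2}{\|z+xg'\|+\|z\|}
\ge\frac{\sqrt m\,x^2}{16(\sigma+x)}-6\omega x\ge5\omega x-\frac{C\sigma\omega^2}{\sqrt m}.
\]
For the last step, if $x\ge\sigma$ the preceding fraction is at least $\sqrt m\,x/32\ge11\omega x$. If $x<\sigma$ it is at least $\sqrt m\,x^2/(32\sigma)$, and we complete the square.

Put $\chi=\psi-\sum_i\|z^{(i)}\|-4\omega\sum_i\|\Delta_i\|+Ct\sigma\omega^2/\sqrt m$. For $0\le j\le t$ define
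\[
F_j(\vartheta)=\chi+\sum_{i\le j}\Big(\|z^{(i)}-X^{(i)}\Delta_i\|+\xi_i\|\Delta_i\|\Big)
+\sum_{i>j}\Big(\big\|z^{(i)}+\|\Delta_i\|g_i'\big\|-\langle g_i,\Delta_i\rangle\Big).
\]
The bound above and the hypothesis show that $\inf F_0\ge0$ w.h.p.

Let $\mathcal S$ be a finite set of parameters. Condition on everything except $X^{(j)},\xi_j,g_j,g_j'$, and apply Lemma~\ref{lem:gordon}. This gives $\Pr(\min_{\mathcal S}F_j\ge0)\ge\Pr(\min_{\mathcal S}F_{j-1}\ge0)$. Chain these inequalities and let $\mathcal S$ increase to a countable dense set. By continuity, $\Pr(\inf F_t\ge0)\ge\Pr(\inf F_0\ge0)$. The claim follows because $\xi_i\le3\omega$ w.h.p.
\end{proof}

\begin{lemma}\label{lem:cert}
For a standard Gaussian $G\in\R^{d\times t}$, w.h.p.\ there is a matrix $Q$ with $\|Q-G\|_\col\le C\sqrt{D_0}$ and
\[
\cP_\parallel Q=\lambda_0UV^\T,\quad\|\cP_\perp Q\|\le\lambda_0/2,\quad
\cP_\Omega Q=\gamma_0\operatorname{sign}B,\quad\|\cP_{\Omega^c}Q\|_\infty\le\gamma_0/2 .
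\]
\end{lemma}

\begin{proof}
W.h.p.\ $\|G\|\le N_0$, $\|\cP_\perp G\|_\infty\le3\sqrt\ell$ and $\|P_UG\|_\col\le\sqrt r+3\sqrt\ell$. Let $A=\lambda_0UV^\T+\cP_\perp G$. By \eqref{eq:small},
\[
\|A\|_\infty\le\lambda_0\alpha\beta+3\sqrt\ell\le\gamma_0/8+8c_0\gamma_0\le\gamma_0/4 .
\]
On matrices supported on $\Omega$, the map $\cP_\Omega\cP_\parallel$ has norm at most $3c_0$ for $\|\cdot\|_\infty$. A Neumann series therefore gives $E\in\cE(2\gamma_0)$ with
\[
E-\cP_\Omega\cP_\parallel E=\gamma_0\operatorname{sign}B-\cP_\Omega A .
\]
Set $Q=A+E-\cP_\parallel E=\lambda_0UV^\T+\cP_\perp(G+E)$. The two required equalities hold by construction. Off $\Omega$, the entries of $Q$ have magnitude at most $\gamma_0/4+6c_0\gamma_0\le\gamma_0/2$. Also $\|\cP_\perp Q\|\le\|G+E\|\le N_0+2\gamma_0\sqrt{k\zeta}=\lambda_0/4$.

Finally,
\[
Q-G=\lambda_0UV^\T-P_UG+(I-P_U)E-(I-P_U)(G+E)P_V ,
\]
so $\|Q-G\|_\col\lesssim\lambda_0\beta+\sqrt r+\sqrt\ell+\gamma_0\sqrt k$. By \eqref{eq:small},
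\[
\lambda_0\beta\lesssim\beta N_0+\gamma_0\sqrt k,\qquad
\gamma_0\sqrt k\lesssim\sqrt{k\ell}+\beta N_0,\qquad
\beta^2N_0^2\lesssim\mu r(1+d/t)+\ell . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $\vartheta=(\Delta_L,\Delta_B)$ and $\Delta=\Delta_L+\Delta_B$. Define
\begin{align*}
\Gamma&=\tfrac12\lambda_0\|\cP_\perp\Delta_L\|_*+\tfrac12\gamma_0\|\cP_{\Omega^c}\Delta_B\|_1,\\
\psi&=\lambda_0(\|L+\Delta_L\|_*-\|L\|_*)+\gamma_0(\|B+\Delta_B\|_1-\|B\|_1)-\Gamma .
\end{align*}
The subgradient inequalities for the two norms are
\begin{align*}
\|L+\Delta_L\|_*-\|L\|_*&\ge\langle UV^\T,\Delta_L\rangle+\|\cP_\perp\Delta_L\|_*,\\
\|B+\Delta_B\|_1-\|B\|_1&\ge\langle\operatorname{sign}B,\Delta_B\rangle+\|\cP_{\Omega^c}\Delta_B\|_1 .
\end{align*}
With $Q$ from Lemma~\ref{lem:cert}, they give $\psi\ge\langle Q,\Delta\rangle$. So Lemma~\ref{lem:compare} applies with $\omega=C\sqrt{D_0}$.

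Take $\vartheta=(\wh L-L,\wh B-B)$. The objective at a minimizer is at most its value at $(L,B)$, so the left side in Lemma~\ref{lem:compare} is at most $-\Gamma$. Hence
\begin{equation}\label{eq:basic}
\omega\sum_i\|\Delta_i\|+\Gamma\le Ct\sigma\omega^2/\sqrt m ,
\end{equation}
which proves the first bound.

For the second, let $E=\cP_\Omega\Delta_B=\Delta-\Delta_L-\cP_{\Omega^c}\Delta_B$. Then
\[
\|E\|_\infty\le\|\cP_\parallel E\|_\infty+\|\cP_\perp E\|_\F
\le3c_0\|E\|_\infty+\sum_i\|\Delta_i\|+\|\cP_\perp\Delta_L\|_*+\|\cP_{\Omega^c}\Delta_B\|_1 .
\]
Since $\omega,\lambda_0/2,\gamma_0/2\ge1$, inequality \eqref{eq:basic} bounds both $\|E\|_\infty$ and $\|\cP_{\Omega^c}\Delta_B\|_\infty$ as required.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} (Parameter Recovery)}\label{app:main}

Theorem~\ref{thm:convex} settles the case $\sigma=0$, so let $\sigma>0$. The algorithm uses at most $\lfloor m/2\rfloor+8n(K+2)\le m$ samples per task. Since $K\lesssim\ell$, we have $n\gtrsim m/\ell$. Thus $n/(D\ell^2)$ exceeds any prescribed constant, and
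\begin{equation}\label{eq:tau}
\tau_K\sqrt\ell\lesssim\sigma\sqrt{\ell^3/m}.
\end{equation}
From \eqref{eq:small} and $D=k+\beta^2(d+t)$ we also get
\begin{equation}\label{eq:sizes}
\lambda\lesssim\sqrt{\ell(d+t+k\zeta)},\qquad\lambda\beta+\gamma\sqrt k\lesssim\sqrt{\ell D}.
\end{equation}
We show by induction that round $j$ of Stage 2 begins with
\begin{equation}\label{eq:inv}
\|\wh\Theta-\Theta\|_\col\le\nu_j/2,\qquad B-\wh B\in\cE(\gamma\tau_j).
\end{equation}

\subsection{Base Case}

Apply Theorem~\ref{thm:convex} with $\lfloor m/2\rfloor$ samples. Stage 1 gives $\|\wh\Theta-\Theta\|_\col\le\sigma t$ and $\|\wh B-B\|_\infty\le\sigma t\sqrt m$. After thresholding, $B-\wh B\in\cE(2\sigma t\sqrt m)$. Since $\nu_0\ge2\sigma mt$ and $\tau_0\ge\nu_0/\sqrt m$, statement \eqref{eq:inv} holds for $j=0$.

\subsection{Inductive Step}

\begin{lemma}\label{lem:view}
Let $\wh\Theta$ be fixed, with $\|\wh\Theta-\Theta\|_\col^2+\sigma^2\le\nu^2$, and let $n\ge5\ell$. The output $Y$ of Algorithm~\ref{alg:view} can be coupled with a standard Gaussian $G$ so that w.h.p.\ $Y=\Theta+4\nu\sqrt{\ell/n}\,G$.
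\end{lemma}

\begin{proof}
Fix a task $i$ and put $u=(\Theta-\wh\Theta)e_i$. The residual of a sample is $R=\langle x,u\rangle+z\sim\cN(0,v^2)$, where $v\le\nu$.

Multiply the law of $(x,z)$ by $e^{R/T-1}$, without truncation. The resulting measure has mass $p=\exp(v^2/(2T^2)-1)\in[1/e,1/2]$. Completing the square shows that, after normalization,
\[
x\sim\cN(u/T,I_d),\qquad R\sim\cN(v^2/T,v^2).
\]
This measure dominates the sub-probability law of an accepted sample, and the two agree on $\{R\le T\}$. Since $(T-v^2/T)/v\ge3\sqrt\ell$, their masses differ by at most $e^{-4\ell}$.

So, up to total variation $e^{-4\ell}$ per sample, each sample is accepted with probability $p$, and the accepted covariates are independent $\cN(u/T,I_d)$ vectors. By Hoeffding's inequality, fewer than $n$ of the $8n$ are accepted with probability at most $e^{-0.9n}\le e^{-4\ell}$. Otherwise $T\bar x\sim\cN(u,T^2I_d/n)$. Different tasks are independent.
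\end{proof}

\begin{lemma}\label{lem:svd}
Fix $E\in\cE(\gamma)$. Let $G$ be standard Gaussian, $H=E+G$ and $M=L+H$. Let $\wh L=U_1\Sigma_1V_1^\T$ be the part of the SVD of $M$ with singular values above $\lambda$. Then w.h.p.:
\begin{enumerate}
\item[(i)] $\|H\|\le\lambda/20$, $\operatorname{rank}\wh L\le r$, $\|(I-P_{U_1})L\|\le2\lambda$ and $\|L(I-P_{V_1})\|\le2\lambda$;
\item[(ii)] $\sqrt k\,\|U_1\|_{2,\infty}\le16\sqrt{c_0}$ and $\sqrt\zeta\,\|V_1\|_{2,\infty}\le16\sqrt{c_0}$;
\item[(iii)] $\|\wh L-L\|_\col\le C\sqrt{\ell D}$ and $\|\wh L-L\|_\infty\le\gamma/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
W.h.p.\ $\|G\|+\|E\|\le5\sqrt{(d+t)\ell}+\gamma\sqrt{k\zeta}\le\lambda/20$. Part (i) follows from Weyl's inequality and $\|M-\wh L\|\le\lambda$.

Define the following quantities, which are all zero if $\wh L=0$:
\[
a=\|U_1\|_{2,\infty},\quad b=\|V_1\|_{2,\infty},\quad x=\|U_1^\T H\|_\col,\quad y=\|HV_1\|_{2,\infty}.
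\]
We have $V_1^\T=(\Sigma_1^{-1}U_1^\T L)P_V+\Sigma_1^{-1}U_1^\T H$, and $\|\Sigma_1^{-1}U_1^\T L\|=\|V_1^\T-\Sigma_1^{-1}U_1^\T H\|\le2$. Hence
\begin{equation}\label{eq:b}
b\le2\beta+x/\lambda .
\end{equation}

\emph{Leaving out the noise of one column.} Fix $i$. Let $g=Ge_i$ and $M'=M-ge_i^\T$, and let $P'$ project onto the top $r$ left singular vectors of $M'$. As $P'$ is independent of $g$, w.h.p.\ $\|P'g\|\le4\sqrt{r\ell}\le\lambda\beta/25$. Moreover $\|g\|\le\lambda/20$ and $\|(I-P')M'\|\le\|M'-L\|\le\lambda/20$.

Put $Z=(I-P')U_1$ and $u=\|U_1^\T g\|$. Multiply the identity $MM^\T=M'M'^\T+ge_i^\T M^\T+M'e_ig^\T$ by $I-P'$ on the left and by $U_1$ on the right. Since $P'$ commutes with $M'M'^\T$,
\[
Z\Sigma_1^2=(I-P')M'M'^\T Z+(I-P')g\,e_i^\T V_1\Sigma_1+(I-P')M'e_i\,g^\T U_1 .
\]
Therefore $\|Z\|\le\|Z\|/400+b/20+u/(20\lambda)$, which gives $\|Z\|\le(b+u/\lambda)/19$. It follows that
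\[
u\le\|P'g\|+\|Z\|\|g\|\le\lambda\beta/25+(\lambda b+u)/380 ,
\]
and so $u\le\lambda(\beta+b)/20$. Adding $\|U_1^\T Ee_i\|\le k\gamma a$ and maximizing over $i$, we obtain
\begin{equation}\label{eq:x}
x\le\lambda(\beta+b)/20+k\gamma a .
\end{equation}

\emph{Incoherence.} Inequalities \eqref{eq:b} and \eqref{eq:x}, together with their versions for $M^\T$, give
\[
b\le3\beta+2k\gamma a/\lambda,\qquad a\le3\alpha+2\zeta\gamma b/\lambda .
\]
Let $\alpha'=\alpha+\zeta\gamma\beta/\lambda$ and $\beta'=\beta+k\gamma\alpha/\lambda$. Substitute each inequality into the other and use $k\zeta\gamma^2\le10^{-4}\lambda^2$. This gives $a\le8\alpha'$ and $b\le8\beta'$. Since $\sqrt k\,\alpha'\le2\sqrt{c_0}$ and $\sqrt\zeta\,\beta'\le2\sqrt{c_0}$, part (ii) follows. Also $k\gamma\alpha'\le\lambda\beta'$, so \eqref{eq:x} gives $x\le9\lambda\beta'$. By symmetry $y\le9\lambda\alpha'$.

\emph{Errors.} We have
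\[
\wh L-L=P_{U_1}H-(I-P_{U_1})LP_V=HP_{V_1}-P_UL(I-P_{V_1}).
\]
The first expression gives $\|\wh L-L\|_\col\le x+2\lambda\beta\le11\lambda\beta'$, which is at most $C\sqrt{\ell D}$ by \eqref{eq:sizes}. The second gives $\|\wh L-L\|_{2,\infty}\le11\lambda\alpha'$. So the rows of $(I-P_{U_1})L=P_{U_1}H-(\wh L-L)$ have norm at most $12\lambda\alpha'$. Using the first expression again,
\[
\|\wh L-L\|_\infty\le ax+12\lambda\alpha'\beta\le84\lambda\alpha'\beta' .
\]
Finally, by \eqref{eq:small},
\[
\lambda\alpha'\beta'=\lambda\alpha\beta+\gamma k\alpha^2+\gamma\zeta\beta^2+\gamma^2k\zeta\alpha\beta/\lambda\le100\rho\sqrt\ell+103c_0\gamma=(10^{-4}+103c_0)\gamma .
\]
For small $c_0$ this proves (iii).
\end{proof}

Now assume \eqref{eq:inv} and condition on all earlier batches. Since $\sigma\le\nu_j/2$, Lemma~\ref{lem:view} gives $Y=\Theta+\tau_jG$, with $G$ independent of $E=B-\wh B$. Thus $M=L+E+\tau_jG$, and Lemma~\ref{lem:svd} applies to $M/\tau_j$. It gives
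\[
\|Y-\wh L-B\|_\infty\le(\gamma/8+3\sqrt\ell)\tau_j\le\gamma\tau_j/4 .
\]
So the new $\wh B$ satisfies $B-\wh B\in\cE(\gamma\tau_j/2)=\cE(\gamma\tau_{j+1})$. By \eqref{eq:sizes}, the new $\wh\Theta$ satisfies
\begin{equation}\label{eq:round}
\|\wh\Theta-\Theta\|_\col\le C\tau_j\sqrt{\ell D}=4C\nu_j\ell\sqrt{D/n}\le\nu_j/4=\nu_{j+1}/2 .
\end{equation}
This completes the induction. If Stage 3 is not run, the bounds from round $K$ and \eqref{eq:tau} prove part (a).

\subsection{Analysis of Stage 3}

Rescale so that $\tau_K=1$, and put $\lambda'=\lambda+r\sqrt\ell$. In round $K$ we have $|\sigma_r(M)-s|\le\lambda/20$. So Stage 3 is run whenever $s\ge6\lambda'$, and by \eqref{eq:tau} and \eqref{eq:sizes} this follows from the hypothesis of (b). Conversely, if Stage 3 is run then $s\ge4\lambda'$. The bounds in (b) imply those in (a). It therefore suffices to prove them whenever Stage 3 is run.

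Condition on Stages 1 and 2, and let $\varepsilon=16\sqrt{c_0}$. By Lemma~\ref{lem:svd}, the matrices $U_1,V_1$ have exactly $r$ columns, and $\|(I-P_{U_1})U\|\le2\lambda/s\le1/2$. Hence $\sigma_r(U_1^\T U)\ge1/2$, and likewise $\sigma_r(V^\T V_1)\ge1/2$. The rows of $U$ and $U_1$ have norm at most $\varepsilon/\sqrt k$. The rows of $V$ and $V_1$ have norm at most $\varepsilon/\sqrt\zeta$. Define the oblique projections
\[
\Pi_1=U(U_1^\T U)^{-1}U_1^\T,\qquad\Pi_2=V_1(V^\T V_1)^{-1}V^\T .
\]
They have norm at most $2$, and
\[
\Pi_1L=L=L\Pi_2,\quad\|\Pi_1\|_{2,\infty}\le2\alpha,\quad\|\Pi_2\|_\col\le2\beta,\quad
\|\Pi_1\|_\infty\le\frac{2\varepsilon^2}{k},\quad\|\Pi_2\|_\infty\le\frac{2\varepsilon^2}{\zeta}.
\]

By \eqref{eq:round} and Lemma~\ref{lem:view}, the last view is $Y=\Theta+G$ with a fresh standard Gaussian $G$. Let $n_0=4\sqrt{r\ell}$. Condition \eqref{eq:sparse} gives $n_0\sqrt k\le\varepsilon s$ and $n_0\sqrt\zeta\le\varepsilon s$. W.h.p.\ all of the following hold:
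\begin{gather*}
\|G\|\le5\sqrt{(d+t)\ell},\quad\|GV_1\|\le5\sqrt{d\ell},\quad\|GV_1\|_{2,\infty}\le n_0,\quad
\|(I-\Pi_1)G(I-\Pi_2)\|_\infty\le27\sqrt\ell,\\
\|(I-\Pi_1)GV_1\|_{2,\infty}\le3n_0,\qquad\|U_1^\T G(I-\Pi_2)\|_\col\le3n_0 .
\end{gather*}
The rest of the argument is deterministic. In particular, it allows $E=B-\wh B$ to depend on $G$.

\medskip\noindent\textbf{An identity for the error.}
Let $E\in\cE(h)$ with $h\le\gamma$. Put $H=E+G$, $M=Y-\wh B=L+H$ and $A=U_1^\T MV_1$. Then $\|H\|\le\lambda/20\le s/80$, so $\sigma_r(A)\ge s/4-s/80\ge s/5$.

The matrix $S=M-\Nys(M)$ satisfies $U_1^\T S=0$ and $SV_1=0$. Hence $S=(I-\Pi_1)S(I-\Pi_2)$. Both outer factors annihilate $L$, so
\begin{equation}\label{eq:nys}
S=(I-\Pi_1)H(I-\Pi_2)-R_1A^{-1}R_2,\qquad R_1=(I-\Pi_1)HV_1,\quad R_2=U_1^\T H(I-\Pi_2).
\end{equation}
A row of $EV_1$ has norm at most $\varepsilon h\sqrt\zeta$. A row of $\Pi_1EV_1$ has norm at most $2\alpha h\sqrt{k\zeta}\le2\varepsilon h\sqrt\zeta$. With the transposed estimates, this gives
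\begin{equation}\label{eq:R}
\|R_1\|_{2,\infty}\le3(n_0+\varepsilon h\sqrt\zeta),\qquad\|R_2\|_\col\le3(n_0+\varepsilon h\sqrt k).
\end{equation}

\medskip\noindent\textbf{The sparse part.}
We have $Y-\Nys(M)-B=S-E$. The entries of $\Pi_1E$, $E\Pi_2$ and $\Pi_1E\Pi_2$ have magnitude at most $2\varepsilon^2h$, $2\varepsilon^2h$ and $4\varepsilon^2h$ respectively. Next use \eqref{eq:R}, $s\ge4r\sqrt\ell$ and $h\sqrt{k\zeta}\le s$ to get
\[
\|R_1A^{-1}R_2\|_\infty\le\frac{45}{s}(n_0+\varepsilon h\sqrt\zeta)(n_0+\varepsilon h\sqrt k)\le180\sqrt\ell+135\varepsilon^2h .
\]
By \eqref{eq:nys}, $\|S-E\|_\infty\le207\sqrt\ell+143\varepsilon^2h$. This is at most $h/4$ while $h\ge10^4\sqrt\ell$. So each pass of the loop takes $B-\wh B$ from $\cE(h)$ to $\cE(h/2)$. The loop starts in $\cE(\gamma)$, and it ends with $B-\wh B\in\cE(h)$ for some $h<10^4\sqrt\ell$.

\medskip\noindent\textbf{The subspace.}
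From now on $E,H,M$ take their final values, so $\|HV_1\|\lesssim\sqrt{\ell(d+k\zeta)}$. The matrix $\wh L=\Nys(M)$ has rank $r$ and the same column space as $MV_1$. Since $L=L\Pi_2=(MV_1-HV_1)(V^\T V_1)^{-1}V^\T$,
\begin{equation}\label{eq:proj}
\|(I-P_{\wh U})L\|\le2\|HV_1\|\lesssim\sqrt{\ell(d+k\zeta)} .
\end{equation}
The two subspaces have equal dimension, so $\|(I-P_U)\wh U\|=\|(I-P_{\wh U})U\|\lesssim\sqrt{\ell(d+k\zeta)}/s$.

\medskip\noindent\textbf{The task parameters.}
By \eqref{eq:nys}, $\wh L-L=H-S=H\Pi_2+U(U_1^\T U)^{-1}R_2+R_1A^{-1}R_2$. Also $\|R_1A^{-1}\|\le1$. Hence
\[
\|\wh\Theta-\Theta\|_\col\le2\beta\|HV_1\|+3\|R_2\|_\col+h\sqrt k\lesssim\sqrt{\ell(k+r+\mu rd/t)},
\]
where we used $\zeta\beta^2\le1$. Undoing the rescaling and applying \eqref{eq:tau} proves the bounds in (b).

\medskip
For part (c) we also need the incoherence of $\wh U$. Write $MV_1=\wh UR$, so that $\sigma_r(R)\ge\sigma_r(A)\ge s/5$. Then $\wh U=LV_1R^{-1}+HV_1R^{-1}$. The first term has norm at most $2$, and its columns lie in the span of $U$. Therefore
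\begin{equation}\label{eq:inc}
\sqrt k\,\|\wh U\|_{2,\infty}\le2\sqrt k\,\alpha+\frac{5\sqrt k}{s}(n_0+\varepsilon h\sqrt\zeta)\le12\varepsilon\le\frac12 .
\end{equation}

\section{Algorithm and Proof of Theorem~\ref{thm:main} (Generalization Guarantees)}\label{app:new}

Let $y=X\theta+z$ be $m$ samples of the new task $\theta=Lv+b$. With $\gamma_1=12\sqrt\ell$, solve
\begin{equation}\label{eq:new}
\min_{w',b'}\ \|y-X(\wh Uw'+b')\|+\gamma_1\|b'\|_1 .
\end{equation}
Put $\Delta=\wh Uw'+b'-\theta$. The excess risk of $(w',b')$ is $\|\Delta\|^2$.

Condition on $\wh U$. We have $k\|\wh U\|_{2,\infty}^2\le1/4$, by Lemma~\ref{lem:svd}(ii), by \eqref{eq:inc}, or by A2 when $\sigma=0$. Let $e=(I-P_{\wh U})Lv$. Lemma~\ref{lem:svd}(i) and \eqref{eq:proj}, together with \eqref{eq:tau} and \eqref{eq:sizes}, give
\begin{equation}\label{eq:e}
\|e\|^2\lesssim\frac{\sigma^2\ell^3D}{m}\ \text{ always},\qquad
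\|e\|^2\lesssim\frac{\sigma^2\ell^3}{m}\Big(k+\frac{\mu rd}{t}\Big)\ \text{ under the condition in (b)}.
\end{equation}
Set $\omega=C\sqrt{r+k\ell}+\sqrt m\,\|e\|/\sigma$. If $\sigma=0$, then $e=0$ and the second term is omitted. By \eqref{eq:e} we have $\omega^2\lesssim\ell^3D$, so $m$ is large enough for Lemma~\ref{lem:compare}.

Let $g\sim\cN(0,I_d)$, and let $P_J$ be the coordinate projection onto $J=\operatorname{supp}b$. W.h.p.\ $\|(I-P_{\wh U})g\|_\infty\le\gamma_1/4$. Every $f$ supported on $J$ satisfies $\|P_{\wh U}f\|_\infty\le\|f\|_\infty/4$. So there is such an $f$ with $\|f\|_\infty\le2\gamma_1$ and
\[
f-P_JP_{\wh U}f=\gamma_1\operatorname{sign}b-P_J(I-P_{\wh U})g .
\]
The vector $q=(I-P_{\wh U})(g+f)$ equals $\gamma_1\operatorname{sign}b$ on $J$, and its other entries have magnitude at most $3\gamma_1/4$. Thus $q\in\gamma_1\partial\|b\|_1$ and $\wh U^\T q=0$. W.h.p.\ $\|q-g\|\le\|P_{\wh U}g\|+\|f\|\le\omega$ and $|\langle g,e\rangle|\le3\omega\|e\|$. Consequently
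\[
\psi:=\gamma_1(\|b'\|_1-\|b\|_1)+4\omega\|e\|\ \ge\ \langle q,\Delta+e\rangle+4\omega\|e\|\ \ge\ \langle g,\Delta\rangle-\omega\|\Delta\| .
\]

Apply Lemma~\ref{lem:compare} with a single task. Compare the minimizer of \eqref{eq:new} with the point $(\wh U^\T Lv,b)$, whose residual is $z+Xe$. At the minimizer this gives
\[
\omega\|\Delta\|\le\|z+Xe\|-\|z\|+4\omega\|e\|+C\sigma\omega^2/\sqrt m .
\]
If $\sigma=0$, the right side vanishes. Otherwise, w.h.p.,
\[
\|z+Xe\|-\|z\|\le\frac{2\langle z,Xe\rangle+\|Xe\|^2}{2\|z\|}\le3\sqrt\ell\,\|e\|+\frac{4\sqrt m\,\|e\|^2}{\sigma}\le7\omega\|e\| .
\]
Hence $\|\Delta\|\lesssim\|e\|+\sigma\sqrt{(r+k\ell)/m}$. Part (c) now follows from \eqref{eq:e}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{A Base Instance}

Let $d_0=\lfloor d/(2r)\rfloor\ge d/(3r)$, and let $J$ be the set of the last $\lceil d/2\rceil$ coordinates. The columns of $U_0\in\R^{d\times r}$ are normalized indicators of disjoint blocks of size $d_0$ outside $J$. The columns of $V_0\in\R^{t\times r}$ are normalized indicators of disjoint blocks $I_1,\dots,I_r$ of a size $t_0\ge\beta^{-2}$ chosen below. Put $L_0=2sU_0V_0^\T$.

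For $Z\in\R^{d\times r}$ supported on the rows in $J$, let $L_Z=(2sU_0+Z)V_0^\T$. Then $\sigma_r(L_Z)\ge2s$. If
\begin{equation}\label{eq:member}
\|Z\|_{2,\infty}\le s/\sqrt{d_0},
\end{equation}
then an orthonormal basis $U_Z$ of its column space has rows of norm at most $1/\sqrt{d_0}\le\alpha$. So A2 holds.

We also have
\begin{equation}\label{eq:sep}
\|(I-P_{U_{Z'}})U_Z\|_\F\ge\|Z-Z'\|_\F/(4s)\qquad\text{whenever }\|Z\|,\|Z'\|\le2s .
\end{equation}
To see this, normalize so that $2s=1$. In orthonormal bases, the left side is the Frobenius norm of $(I+Z'Z'^\T)^{-1/2}(Z-Z')(I+Z^\T Z)^{-1/2}$. Each outer factor has singular values at least $1/\sqrt2$. Note also that the left side equals $\|P_{U_Z}-P_{U_{Z'}}\|_\F/\sqrt2$, so it is a metric on subspaces.

\subsection{Parts (i) and (ii)}

Take $t_0=\lceil9/\beta^2\rceil\le10t/(\mu r)$. For $0<h\le s/\sqrt{d+t}$, consider three families, each indexed by an array $x$ with entries in $[-1,1]$:
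\begin{enumerate}
\item $L=L_{hx}$ and $B=0$, with $x\in[-1,1]^{J\times r}$;
\item $L=L_0+hU_0xe_1^\T$ and $B=0$, with $x\in[-1,1]^r$;
\item $L=L_0$ and $B=h\sum_{j\le k}x_je_je_1^\T$, with $x\in[-1,1]^k$.
\end{enumerate}
All three lie in $\mathcal C(s)$. The first satisfies \eqref{eq:member}, and the third is immediate. In the second, $L=U_0F^\T$ with $F=2sV_0+he_1x^\T$. Here $\sigma_r(F)\ge s$ and $\|F\|_{2,\infty}\le3s/\sqrt{t_0}$, so $\|V\|_{2,\infty}\le3/\sqrt{t_0}\le\beta$.

For (i), the hypothesis implies that in one of the families $x$ has more coordinates than there are measurements depending on it. Draw $x$ uniformly from the cube. Given the data, $x$ is almost surely uniform on a slice of positive dimension. The average probability of exact recovery is therefore zero.

For (ii), take $h=\sigma/\sqrt{8m}$ and let $x$ consist of independent uniform signs. Flipping one sign moves $\Theta$ by $2h$ in Frobenius norm. The two data laws then have Kullback--Leibler divergence $1/4$, so by Pinsker's inequality their total variation distance is below $0.36$. As in Assouad's lemma, any guess of $x$ errs on an expected fraction of at least $0.3$ of the coordinates. With probability at least $0.2$ it therefore errs on at least a tenth of them.

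Apply this to the guess obtained by projecting $\wh\Theta$ onto the affine hull of the family and taking signs. The first family involves $rt_0$ tasks, so it gives $\|\wh\Theta-\Theta\|_\col^2\ge h^2|J|/(10t_0)\gtrsim h^2\mu rd/t$. The other two give $h^2r/10$ and $h^2k/10$. The largest of the three proves the first bound. Guessing by the signs of $\wh B$ in the third family proves the second.

For the third bound, use the first family. With probability at least $0.9$ the random sign matrix has $\|x\|\le C'\sqrt d$, and then $\|hx\|\le2s$. Among the sign matrices obeying this bound, guess the one whose subspace is closest to $\wh U$. By \eqref{eq:sep} and the triangle inequality, the error is at least a constant times $h\sqrt{rd}/s$ with probability at least $0.1$.

\subsection{Part (iii)}

By (ii), it suffices to prove the bound with $k\zeta$ in place of $d+k\zeta$. We may assume $\zeta\ge C\log(dt)$, since otherwise $k\zeta\lesssim d\log(dt)$ and (ii) already suffices. Keep $h=\sigma/\sqrt{8m}$, and now set
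\[
t_0=\lfloor t/r\rfloor,\quad\epsilon=\frac{\zeta}{2t_0},\quad q=\Big\lfloor\frac{kt_0}{2\zeta}\Big\rfloor,\quad p=\lceil\log_2(10dt)\rceil,\quad u=\frac{\epsilon h}{p}.
\]
By \eqref{eq:sparse}, $\epsilon\le1/2$ and $q\ge kt_0/(4\zeta)$. Since $rq\le kt/(2\zeta)\le d/2$, there are disjoint sets $J_1,\dots,J_r\subseteq J$ of size $q$.

Let column $l$ of $Z$ equal $u\sqrt{t_0}$ on $J_l$ and zero elsewhere. Then $L_Z-L_0$ equals $u$ on $\Lambda=\bigcup_lJ_l\times I_l$ and vanishes elsewhere. We have $u^2t_0d_0\le h^2\zeta^2d/t\le s^2$, so \eqref{eq:member} holds. Also $\|Z\|^2=qu^2t_0\le h^2k\zeta\le s^2$. Finally $\|Z\|_\F^2\ge rk\zeta h^2/(16p^2)$. By \eqref{eq:sep}, the column spaces of $L_0$ and $L_Z$ are at distance at least
\begin{equation}\label{eq:gap}
h\sqrt{rk\zeta}/(16ps).
\end{equation}

\emph{Two priors.} Consider the functional $f\mapsto f(u)-f(0)$ on polynomials of degree at most $p$, with the supremum norm on $[-h,h]$. Bernstein's inequality $|f'(x)|\le p\|f\|_\infty/\sqrt{h^2-x^2}$ shows that its norm is at most $2pu/h=2\epsilon$. By the Hahn--Banach and Riesz theorems, it is represented by a signed measure $\pi_+-\pi_-$ on $[-h,h]$ of total variation at most $2\epsilon$. The functional vanishes on constants, so $\pi_+$ and $\pi_-$ have a common mass $w\le\epsilon$. Writing $\delta_x$ for a point mass, the probability measures
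\[
\pi_0=\frac{\delta_0+\pi_+}{1+w},\qquad\pi_1=\frac{\delta_u+\pi_-}{1+w}
\]
therefore have the same moments up to order $p$.

Under hypothesis $a\in\{0,1\}$, draw the entries of $\Theta-L_0$ on $\Lambda$ independently from $\pi_a$, and let the other entries be zero. Take $L=L_0$ if $a=0$ and $L=L_Z$ if $a=1$, and put $B=\Theta-L$. Under either hypothesis, each entry of $B$ on $\Lambda$ is nonzero with probability at most $\epsilon$. The expected number of nonzeros is at most $k/2$ in a column and $\zeta/2$ in a row. By the Chernoff bound, A1 fails with probability at most $te^{-k/6}+de^{-\zeta/6}\le0.1$.

\emph{The two data laws are close.} Suppose two priors on $[-R,R]$ share their first $p$ moments. Expand $e^{x\theta-\theta^2/2}=\sum_j\theta^j\mathrm{He}_j(x)/j!$ in Hermite polynomials and apply the Cauchy--Schwarz inequality. This shows that their convolutions with $\cN(0,1)$ are within total variation $(\sum_{j>p}R^{2j}/j!)^{1/2}$.

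Now change the prior from $\pi_0$ to $\pi_1$ one entry $(j',i)\in\Lambda$ at a time. Condition on the designs and on all other entries. A sufficient statistic for the value $\theta$ of that entry of $\Theta-L_0$ has law $\cN(\theta\|X^{(i)}e_{j'}\|/\sigma,1)$. So the bound above applies, with $R^2$ distributed as $\chi^2_m/(8m)$. Since $\mathbb E(\chi_m^2)^j\le(2m)^jj!$, Jensen's inequality shows that one change costs at most $(\sum_{j>p}4^{-j})^{1/2}\le2^{-p}$. The total variation distance between the two data laws is thus at most $dt\,2^{-p}\le0.1$.

Consider the test that chooses the hypothesis whose subspace is closer to $\wh U$. Under one of the hypotheses it errs with probability at least $0.45$. Discard the event that A1 fails. Then for some member of $\mathcal C(s)$, the subspace error is at least half of \eqref{eq:gap} with probability at least $0.35$. \qed

\section{Useful Lemmas}

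\begin{lemma}[Standard Gaussian bounds]\label{lem:gauss}
Each of the following fails with probability at most $2e^{-4\ell}$:
\begin{enumerate}
\item $|g|\le3\sqrt\ell$, for $g\sim\cN(0,1)$;
\item $\|G\|\le\sqrt p+\sqrt q+3\sqrt\ell$, for a standard Gaussian $G\in\R^{p\times q}$;
\item $\|g\|\le\sqrt p+3\sqrt\ell$, for $g\sim\cN(0,I_p)$;
\item $\sqrt p/2\le\|g\|\le2\sqrt p$, for $g\sim\cN(0,I_p)$ with $p\ge C\ell$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Gordon's inequality]\label{lem:gordon}
Let $X\in\R^{m\times d}$, $g\in\R^d$, $g'\in\R^m$ and $\xi\in\R$ be independent and standard Gaussian. For any fixed $z\in\R^m$ and any finite set $\mathcal S$ of pairs $(x,f)\in\R^d\times\R$,
\[
\Pr\Big(\min_{\mathcal S}\big\{\|z-Xx\|+\xi\|x\|+f\big\}\ge0\Big)\ \ge\
\Pr\Big(\min_{\mathcal S}\big\{\big\|z+\|x\|g'\big\|-\langle g,x\rangle+f\big\}\ge0\Big).
\]
\end{lemma}

This is the Gaussian min-max theorem of \citet[Lemma 3.1]{gordon}, in the form given by \citet{toh}, with the inner maximum taken over the unit sphere of $\R^m$. It requires no convexity.

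\begin{lemma}\label{lem:sparse}
Assume A1, A2 and \eqref{eq:sparse}. Every $E\in\cE(h)$ satisfies
\[
\|E\|\le h\sqrt{k\zeta},\qquad\|E\|_\col\le h\sqrt k,\qquad\|\cP_\parallel E\|_\infty\le3c_0h .
\]
Moreover, if $\|A-B\|_\infty\le h$ then $B-\HT(A,h)\in\cE(2h)$.
\end{lemma}

\begin{proof}
The first bound is Schur's test, and the second is immediate. The entries of $P_UE$, $EP_V$ and $P_UEP_V$ have magnitude at most $k\alpha^2h$, $\zeta\beta^2h$ and $\alpha\beta\|E\|$ respectively. With \eqref{eq:small} this gives the third bound. For the last claim, thresholding removes every entry of $A$ outside $\Omega$ and moves each other entry by at most $h$.
\end{proof}

\end{document}
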